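\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\hG}{\hat G}
\newcommand{\hD}{\hat D}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{sp}
\allowdisplaybreaks

\title{The Spectral Transition of Linearized Message Passing\\ in Gaussian Multi-Index Models}
\author{Claude}
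\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-symmetric matrix obtained by linearizing approximate message passing in a Gaussian multi-index model with $n/d\to\alpha$. Defilippis, Dandi, Mergny, Krzakala and Loureiro conjectured that its bulk spectrum lies in a disk of radius $\sqrt{\alpha/\alpha_c}$, and that an informative eigenvalue appears at $\alpha/\alpha_c$ once $\alpha$ exceeds the weak recovery threshold $\alpha_c$. We prove this for every channel with $\alpha_c<\infty$, with no commutativity, boundedness or non-degeneracy assumption. We locate all outliers with their multiplicities and determine the overlaps of their eigenvectors. We also show that the empirical spectral distribution converges almost surely, that the support of the limit contains the whole circle of radius $\sqrt{\alpha/\alpha_c}$, and that the extreme eigenvectors are uninformative below the threshold. Earlier rigorous results concern symmetric spectral methods.
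\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{multi-index model}, the label depends on a covariate $x\in\R^d$ only through $p$ linear forms,
\[
y\sim\mathsf P(\,\cdot\mid W_\star^Tx),\qquad W_\star\in\R^{d\times p},
\]
and the task is to learn the column space of $W_\star$ from $n$ samples. Phase retrieval and two-layer networks of fixed width are standard instances. For Gaussian covariates and $n/d\to\alpha$, Troiani et al.\ \cite{troiani} found the ratio $\alpha_c$ at which the uninformative fixed point of approximate message passing (AMP) becomes unstable.

Defilippis, Dandi, Mergny, Krzakala and Loureiro \cite{source} linearized AMP at this fixed point. The linearization is a non-symmetric matrix $L$, and its fixed point equation yields a symmetric matrix $T$. Their general theorems describe fixed points of the state evolution, and from these they conjectured that both matrices have a spectral transition at $\alpha_c$. The conjecture on $T$ has since been settled by Krzakala, Mergny and Piccolo \cite{kmp} under a non-degeneracy condition on the channel.

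The conjecture on $L$ \cite[Conjecture 3.5]{source} has, to our knowledge, remained open even for $p=1$. The matrix $L$ is not normal, so interlacing and monotonicity are unavailable. Its weights depend on the design, and in general they are unbounded and do not commute. We address the following question.

\begin{center}
\textit{Does state evolution give the true eigenvalues and eigenvectors of linearized AMP,\\ whatever the channel?}
\end{center}

\paragraph{Main contributions ---}
The answer is yes. All the following statements hold almost surely.
\begin{itemize}
\item The eigenvalues of $L$ that stay outside the disk of radius $\sqrt{\alpha/\alpha_c}$ converge, with multiplicities, to the eigenvalues of an explicit $p^2\times p^2$ matrix that lie outside this disk (Theorem~\ref{thm:out}).
\item The empirical spectral distribution of $L$ converges. The support of the limit lies in that disk and contains its boundary (Theorem~\ref{thm:bulk}).
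\item The overlaps of outlier eigenvectors solve the fixed point equations of state evolution. Below $\alpha_c$, all eigenvectors at the edge of the disk have vanishing overlap (Theorem~\ref{thm:vec}).
\end{itemize}
These results turn Theorems 3.3 and 3.4 of \cite{source} into statements about the matrix itself, and they prove the conjecture in the form of Corollary~\ref{cor:main}.

\paragraph{Other related works ---}
Symmetric spectral methods for $p=1$ were analysed in \cite{luli,mm}, and the matrix $L$ for $p=1$ appears in \cite{maillard}. For $p>1$, Kova\v cevi\'c, Zhang and Mondelli \cite{kzm} treat scalar preprocessing, which reaches $\alpha_c$ when the conditional second moments of the indices commute. The closest rigorous work is \cite{kmp}. It shows that a symmetric matrix-valued method reaches $\alpha_c$ if these second moments are bounded below by $cI$, by finding the limit in probability of the top eigenvalue and proving that the overlap is positive. We need no such lower bound, which fails in simple noiseless models (Section~\ref{sec:ex}). As in \cite{kmp}, we separate signal and noise coordinates and compare the noise part with an operator on Fock space. Our comparison tool is the intrinsic freeness theory of \cite{bbvh}.

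A disk with real informative outliers is familiar from non-backtracking matrices of sparse graphs \cite{redemption,blm,sm}. The reduction of non-Hermitian outliers to a finite determinant follows Tao \cite{tao}, and Han \cite{hanband} combined it with intrinsic freeness. Haagerup and Larsen \cite{hl} showed that a product of two centered free elements has spectral radius equal to the product of their $L^2$ norms. Our Lemma~\ref{lem:free} is a matrix-valued counterpart of that fact. Related products are studied by physics methods in \cite{fr}.

For the bulk we use Girko's Hermitization \cite{bc}, and treat the smallest and the moderately small singular values separately, as in \cite{gkz}. Convergence of the spectral distribution is now known for polynomials in independent Ginibre, GUE and related matrices \cite{cgh,hanbrown,collins,hanuniv}. Since our weights are unbounded and depend on the design, we do not use these results and give a direct proof.

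\section{Setting and Notations}

\paragraph{Notations ---}
We write $\|\cdot\|$ for Euclidean and operator norms and $\nf{\cdot}$ for the Frobenius norm. A vector of $\C^{k}\otimes\C^p$ is identified with a $k\times p$ matrix. On such spaces, $X$ stands for $X\otimes I_p$ when $X$ is a design matrix, and $N\in\C^{p\times p}$ stands for $I\otimes N$.

\paragraph{The Gaussian multi-index model ---}
The matrix $W_\star\in\R^{d\times p}$ has independent $\mathsf N(0,1)$ entries. The rows $x_1,\dots,x_n$ of $X\in\R^{n\times d}$ are independent $\mathsf N(0,I_d/d)$ vectors, and $y_i\sim\mathsf P(\cdot\mid W_\star^Tx_i)$ independently. The channel $\mathsf P$ is an arbitrary Markov kernel. We keep $p$ and $\mathsf P$ fixed and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Instances of different sizes are independent.

For $z\sim\mathsf N(0,I_p)$ and $y\sim\mathsf P(\cdot\mid z)$, define
\[
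G=G(y)=\E[zz^T-I\mid y],\qquad \cF(M)=\E[GMG],\qquad \cG(M)=\E[GMGM^*G].
\]
Then $\E G=0$ and $G\succeq-I$. Jensen's inequality gives $\E e^{\|G\|/4}<\infty$. \emph{Our only assumption is that $G$ is not almost surely zero.}

The map $\cF$ is self-adjoint on $\C^{p\times p}$. Let $\nu_1\ge\dots\ge\nu_{p^2}$ be its eigenvalues. Since $\cF$ preserves positivity, the Perron--Frobenius theorem \cite{ehk} shows that $\nu_1=\max_k|\nu_k|>0$ and that $\nu_1$ has a positive semi-definite eigenvector. Set
\[
\alpha_c=1/\nu_1,\qquad\gamma_b=\sqrt{\alpha/\alpha_c},\qquad\gamma_s=\alpha/\alpha_c .
\]
When $\E[z\mid y]=0$, as is assumed in \cite{source}, $\alpha_c$ is the weak recovery threshold of AMP \cite{troiani}. We will not need this condition.

\paragraph{The asymmetric spectral method ---}
Let $G_i=G(y_i)$, and let $\hG\in\R^{np\times np}$ be block diagonal with blocks $G_1,\dots,G_n$. The matrix of \cite{source} is
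\[
L=(XX^T-I)\,\hG\in\R^{np\times np}.
\]
To an eigenvector $\omega$ of $L$ one associates the estimator and the overlap matrix
\[
\hat W(\omega)=X^T\hG\omega\in\C^{d\times p},\qquad
M(\omega)=\frac{\hat W(\omega)^TW_\star}{\sqrt d\,\nf{\hat W(\omega)}} .
\]
Weak recovery means that $m^2=\nf{M(\omega)}^2$ stays bounded away from zero. If $\hat W$ is complex, its real and imaginary parts form a real estimator with $2p$ columns and the same $m^2$.

\section{Main Technical Results}

\subsection{Eigenvalues}

\begin{theorem}[Outliers]\label{thm:out}
Let $r>\gamma_b$ be different from all the $\alpha|\nu_k|$. Almost surely, for large $d$, the eigenvalues of $L$ of modulus larger than $r$, counted with algebraic multiplicity, can be listed as $(\lambda_k:\ \alpha|\nu_k|>r)$ in such a way that $\lambda_k\to\alpha\nu_k$.
\end{theorem}

Thus every non-zero $\nu_k$, of either sign, produces an outlier as soon as $\alpha>\nu_1/\nu_k^2$. The first of these thresholds is $\alpha_c$.

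\begin{theorem}[Bulk]\label{thm:bulk}
Almost surely, the empirical distribution of the $np$ eigenvalues of $L$ converges weakly to a probability measure $\mu$ that depends only on $\alpha$ and on the law of $G$. Moreover
\[
\{\zeta\in\C:|\zeta|=\gamma_b\}\subset\supp\mu\subset\{\zeta\in\C:|\zeta|\le\gamma_b\}.
\]
\end{theorem}

\subsection{Eigenvectors}

For $|\zeta|>\gamma_b$ put $N_\zeta=(|\zeta|^2-\alpha\cF)^{-1}(I)\succ0$. For real $\gamma$ with $|\gamma|>\gamma_b$, let $Q_\gamma(M)$ be the unique solution of
\[
Q=MM^*+\alpha\gamma^{-2}\big(\cG(M)+\cF(Q)\big),
\]
which is the fixed point equation of \cite[Proposition 3.2]{source}. It can be rewritten as $(\gamma^2-\alpha\cF)(Q-MM^*)=\alpha\cF(MM^*)+\alpha\cG(M)$. Since $\cF$ is self-adjoint,
\begin{equation}\label{eq:trQ}
\Tr Q_\gamma(M)=\nf M^2+\alpha\,\E\Tr\big[N_\gamma\,GM(G+I)M^*G\big]\ \ge\ \nf M^2 .
\end{equation}

\begin{theorem}[Overlaps]\label{thm:vec}
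Almost surely, the following holds for every sequence of eigenpairs $(\lambda,\omega)$ of $L$, along any subsequence of sizes, such that $\lambda\to\gamma$ with $|\gamma|\ge\gamma_b$.
\begin{enumerate}
\item[(i)] For large $d$ we have $\hat W(\omega)\neq0$, and $M=M(\omega)$ satisfies $\alpha\cF(M)-\gamma M\to0$. In particular $M\to0$ unless $\gamma$ is an eigenvalue of $\alpha\cF$.
\item[(ii)] If $|\gamma|>\gamma_b$, then $\gamma$ is real and $\Tr Q_\gamma(M)\to1$. Hence all limit points of $m^2$ lie in the compact set
\begin{equation}\label{eq:set}
\big\{1/\Tr Q_\gamma(M'):\ \alpha\cF(M')=\gamma M',\ \nf{M'}=1\big\}\subset(0,1].
\end{equation}
\end{enumerate}
\end{theorem}

The set \eqref{eq:set} is a single point if $\gamma$ is a simple eigenvalue of $\alpha\cF$. Theorems~\ref{thm:out} and~\ref{thm:vec} are proved in Appendix~\ref{app:out}, and Theorem~\ref{thm:bulk} in Appendix~\ref{app:bulk}. Together they give the transition.

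\begin{corollary}\label{cor:main}
Almost surely, the spectral radius of $L$ and the largest real part of its eigenvalues both converge to $\max(\gamma_b,\gamma_s)$. Let $\omega$ be any eigenvector for an eigenvalue of largest modulus or of largest real part. Almost surely,
\begin{itemize}
\item if $\alpha<\alpha_c$, then $m^2\to0$;
\item if $\alpha>\alpha_c$, then $\liminf m^2>0$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\|\alpha\cF\|=\alpha\nu_1=\gamma_s=\gamma_b^2$. The first claim follows from Theorem~\ref{thm:out} and from $\gamma_b\in\supp\mu$. If $\alpha<\alpha_c$, then $\|\alpha\cF\|<\gamma_b$ and Theorem~\ref{thm:vec}(i) applies. If $\alpha>\alpha_c$, then $\gamma_s>\gamma_b$ and Theorem~\ref{thm:vec}(ii) applies.
\end{proof}

Theorem~\ref{thm:bulk} and Corollary~\ref{cor:main} are Conjecture 3.5 of \cite{source}, with three necessary corrections to its wording. The quantity written $\|L\|_{\rm op}$ there must be the spectral radius. The limit $\mu$ can have atoms, so it need not be a density. Both points are shown in Section~\ref{sec:ex}. Finally, the support of $\mu$ reaches the boundary of the disk.

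\subsection{Relation with the symmetric method}

For $\zeta\in\C\setminus\R$ let $D_i=G_i(G_i+\zeta)^{-1}$, let $\hD$ be the associated block diagonal matrix, and put
\[
K(\zeta)=I-X^T\hD X\in\C^{dp\times dp}.
\]
The symmetric matrix of \cite{source} is $T=I-K(1)$, when this is defined. Since $\zeta-L=\zeta+\hG-XX^T\hG$,
\begin{equation}\label{eq:det}
\det(\zeta-L)=\det(\zeta+\hG)\,\det K(\zeta).
\end{equation}
The advantage of $K(\zeta)$ is that $\|D_i\|\le|\zeta|/|\operatorname{Im}\zeta|$, however large $G_i$ is. Let $\sigma_{n,\zeta}$ be the empirical distribution of its singular values. The main step towards Theorem~\ref{thm:bulk} is the following estimate, proved in Appendix~\ref{app:small}.

\begin{proposition}\label{prop:small}
Let $\cK\subset\C\setminus\R$ be a closed disk. There are constants $\theta\in(0,1/2]$ and $C$ such that almost surely, for Lebesgue-almost every $\zeta\in\cK$ and all large $d$,
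\[
\|K(\zeta)^{-1}\|\le n^{10},\qquad \int\max(s,n^{-1/2})^{-\theta}\,d\sigma_{n,\zeta}(s)\le C .
\]
\end{proposition}

In Appendix~\ref{app:bulk} we show that $\sigma_{n,\zeta}$ has a deterministic limit $\sigma_\zeta$, and that $\mu$ is characterized by
\begin{equation}\label{eq:pot}
\int\log|\zeta-\lambda|\,d\mu(\lambda)=\frac1p\,\E\log|\det(\zeta+G)|+\frac1\alpha\int\log s\,d\sigma_\zeta(s)\qquad\text{for almost every }\zeta .
\end{equation}

\section{Examples}\label{sec:ex}

\paragraph{Single-index models.}
For $p=1$ we have $\alpha_c=1/\E G^2$. For $\alpha>\alpha_c$, Theorem~\ref{thm:vec} gives
\[
m^2\to\frac{\alpha-\alpha_c}{\alpha+\alpha_c^2\,\E G^3},
\]
as predicted in \cite{source}. In noiseless phase retrieval, $G=z^2-1$ is unbounded and the limit is $(\alpha-1/2)/(\alpha+2)$.

\paragraph{The ratio $y=z_1/z_2$.}
Here $G=2vv^T-I$ with $v=z/\|z\|$. These reflections do not commute, and $G+I$ is always singular. So $T$ is not defined, and the optimality theorem of \cite{kmp} does not apply. The eigenvalues of $\cF$ are $1,0,0,-1$. The extreme ones have as eigenvectors the identity and the rotation by $\pi/2$. For $\alpha>1$ there are exactly two outliers, at $\pm\alpha$. In both cases $N_\gamma=(\alpha^2-\alpha)^{-1}I$, and $\Tr[GM(G+I)M^*G]=1$ for the normalized eigenvector $M$. Both outliers therefore give $m^2\to1-1/\alpha$.

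\paragraph{The product $y=z_1z_2$.}
In a fixed basis, $G$ is diagonal with entries $a(y)\pm y$, where $a$ is even. Thus $\nu_1=\nu_2=\E a^2+1$ and $\nu_3=\nu_4=\nu_1-2$. Two positive outliers appear at $\alpha_c\approx0.594$, the value computed in \cite{source}. Two negative informative outliers appear at a second threshold $\nu_1/(2-\nu_1)^2\approx17$.

\paragraph{The parity $y=\operatorname{sign}(z_1z_2)$.}
Each $G_i$ has eigenvalues $\pm2/\pi$, and $\alpha_c=\pi^2/4$. Hence
\[
\|L\|=\tfrac2\pi\|XX^T-I\|\to\tfrac2\pi(\alpha+2\sqrt\alpha)>\max(\gamma_b,\gamma_s).
\]
Also, the vectors with $\hG\omega=\frac2\pi\omega$ and $X^T\omega=0$ form a space of dimension at least $n-2d$, on which $L=-2/\pi$. So $\mu$ has an atom when $\alpha>2$.

\section{Conclusion and Perspectives}

Linearized AMP has the spectral transition predicted by state evolution in every Gaussian multi-index model with $\alpha_c<\infty$. The map $\cF$ determines both the radius of the bulk and all the outliers.

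We have not determined the overlap at $\alpha=\alpha_c$, a case on which the conjecture makes no claim. Other open directions are an explicit description of $\mu$ inside the disk, a number of indices growing with $d$, and non-Gaussian designs.

\begin{thebibliography}{99}\small
\bibitem{agz} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{bbvh} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 2023. arXiv:2108.06312.
\bibitem{bm} M. Banna, T. Mai. H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information. \emph{J. Funct. Anal.}, 2020.
\bibitem{bc} C. Bordenave, D. Chafa\"i. Around the circular law. \emph{Probab. Surveys}, 2012.
\bibitem{blm} C. Bordenave, M. Lelarge, L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.}, 2018.
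\bibitem{cs} I. Charlesworth, D. Shlyakhtenko. Free entropy dimension and regularity of non-commutative polynomials. \emph{J. Funct. Anal.}, 2016.
\bibitem{collins} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, P. Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785, 2026.
\bibitem{cgh} N. Cook, A. Guionnet, J. Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2022.
\bibitem{source} L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. arXiv:2502.02545, 2025.
\bibitem{ehk} D. Evans, R. H{\o}egh-Krohn. Spectral properties of positive maps on $C^*$-algebras. \emph{J. London Math. Soc.}, 1978.
\bibitem{fr} J. Feinberg, R. Riser. Pseudo-Hermitian random matrix models: general formalism. arXiv:2109.09221, 2021.
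\bibitem{gkz} A. Guionnet, M. Krishnapur, O. Zeitouni. The single ring theorem. \emph{Ann. of Math.}, 2011.
\bibitem{hl} U. Haagerup, F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.}, 2000.
\bibitem{hanband} Y. Han. Outliers and bounded rank perturbation for non-Hermitian random band matrices. arXiv:2408.00567, 2024.
\bibitem{hanbrown} Y. Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.
\bibitem{hanuniv} Y. Han. Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657, 2026.
\bibitem{kane} D. Kane. A small PRG for polynomial threshold functions of Gaussians. \emph{FOCS}, 2011.
\bibitem{kzm} F. Kova\v cevi\'c, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. \emph{COLT}, 2025.
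\bibitem{kmp} F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.
\bibitem{redemption} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, P. Zhang. Spectral redemption in clustering sparse networks. \emph{PNAS}, 2013.
\bibitem{luli} Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference}, 2020.
\bibitem{maillard} A. Maillard, F. Krzakala, Y. M. Lu, L. Zdeborov\'a. Construction of optimal spectral methods in phase retrieval. \emph{MSML}, 2022.
\bibitem{mm} M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{COLT}, 2018.
\bibitem{sm} L. Stephan, L. Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.
\bibitem{tao} T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields}, 2013.
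\bibitem{troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\end{thebibliography}

\appendix

\section{Conditioning on the Labels}

Let $\Sigma=W_\star^TW_\star/d$. In the appendices $m$ denotes $d-p$. Choose an orthonormal basis of $\R^d$ in which the first $p$ rows of $W_\star$ form the matrix $\sqrt d\,\Sigma^{1/2}$ and the other rows vanish. In this basis
\[
X=(Z\ \ U),\qquad Z\in\R^{n\times p},\quad U\in\R^{n\times m}.
\]
The rows of $Z$ are $\kappa_i/\sqrt d$, where $\kappa_i=\Sigma^{-1/2}z_i$ and $z_i=W_\star^Tx_i$. The matrix $U$ has independent $\mathsf N(0,1/d)$ entries and is independent of $W_\star$, $Z$ and the labels. Put $\bar G=n^{-1}\sum_iG_i$.

\begin{lemma}\label{lem:labels}
The following hold almost surely. For large $d$, each $G_i$ lies in the support of the law of $G$, and
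\[
\max_i\|G_i\|\le\log^2n,\qquad\|\bar G\|\le n^{-1/4}.
\]
Moreover $\Sigma\to I$, and the empirical law of $(\kappa_i,G_i)$ converges to the law of $(z,G)$, weakly and in all moments.
\end{lemma}

\begin{proof}
Almost surely $\|\Sigma-I\|\le d^{-2/5}$ for large $d$. Given $W_\star$, the pairs $(z_i,y_i)$ are i.i.d. Their density $\varrho$ with respect to the law of $(z,y)$ is that of $\mathsf N(0,\Sigma)$ with respect to $\mathsf N(0,I)$, so
\[
\E(\varrho-1)^2=\det\big(I-(\Sigma-I)^2\big)^{-1/2}-1=O(d^{-4/5}).
\]
By Cauchy--Schwarz, $\|G_i\|$ has exponential tails uniformly in $d$, which gives the bound on the maximum.

Let $f$ be a polynomial or a bounded function. Again by Cauchy--Schwarz, $f(z_i,G_i)$ has bounded moments of all orders and mean $\E f(z,G)+O(d^{-2/5})$. By Markov's inequality with the moment of order $16$, its empirical average is within $n^{-1/3}$ of this mean, except with probability $O(n^{-8/3})$. Apply Borel--Cantelli to the monomials and to a countable convergence-determining family. Since $\E G=0$ and $\Sigma\to I$, the lemma follows.
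\end{proof}

From now on we fix a realization of $W_\star$, $Z$ and the labels for which Lemma~\ref{lem:labels} holds, and probabilities refer to $U$. We have $\|Z\|\le C$, and $\|U\|\le C$ except with probability $e^{-cn}$. All moments of $\|U\|$ are bounded. Write
\[
\Phi=\alpha\cF,\qquad L_0=(UU^T-I)\hG,\qquad K_0(\zeta)=I-U^T\hD U ,
\]
so that $\|\Phi\|=\gamma_b^2$ and $L=L_0+ZZ^T\hG$. For $Y\in\C^{p\times p}$,
\begin{equation}\label{eq:ZGZ}
Z^T\hG Z\,Y=\frac1d\sum_i\kappa_i\kappa_i^T\,YG_i\ \longrightarrow\ \alpha\,\E[(G+I)YG]=\Phi(Y).
\end{equation}
We write $\tO(a)$ for a quantity bounded by $a(\log n)^C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

\section{The Resolvent Outside the Disk}

We linearize $\zeta-L_0$ by
\begin{equation}\label{eq:H}
H(\zeta)=\begin{pmatrix}\zeta+\hG&-U\\-U^T\hG&I\end{pmatrix},\qquad
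H(\zeta)^{-1}=\begin{pmatrix}R&RU\\U^T\hG R&I+U^T\hG RU\end{pmatrix},\qquad R=R(\zeta)=(\zeta-L_0)^{-1}.
\end{equation}
The matrix $H(\zeta)$ is invertible if and only if $\zeta-L_0$ is. For $\zeta\notin\R$, the lower right block of the inverse equals $K_0(\zeta)^{-1}$.

\subsection{Exact factorization of the free model}

Consider the full Fock space over $\C^{n\times m}$, with vacuum $\Omega$ and creation operators $c_{ia}$. They satisfy $c_{ia}^*c_{jb}=\delta_{ij}\delta_{ab}$ and $c_{ia}^*\Omega=0$, and the operators $c_{ia}+c_{ia}^*$ are free standard semicirculars in the vacuum state. We identify a vector $v$ with $v\otimes\Omega$. With $e_{ia}$ the matrix units, define
\[
A=\frac1{\sqrt m}\sum_{i,a}e_{ia}\otimes I_p\otimes c_{ia},\qquad
B=\frac1{\sqrt m}\sum_{i,a}e_{ai}\otimes I_p\otimes c_{ia},\qquad u=A+B^* .
\]
Both $A$ and $B$ commute with $\C^{p\times p}$. We have $B^*B=1$, and $A^*\Gamma A=m^{-1}\sum_i\Gamma_i$ for every block diagonal $\Gamma$ with blocks $\Gamma_i$.

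Let $g$ be block diagonal with blocks $g_i=G_i-\bar G$, and let $S=BgA$. For $N\in\C^{p\times p}$,
\begin{equation}\label{eq:rel}
A^*gA=0,\qquad S^*NS=\Phi_n(N):=\frac1m\sum_ig_iNg_i .
\end{equation}
Hence $\|S^k\|^2=\|\Phi_n^k(I)\|\le\sqrt p\,\|\Phi_n\|^k$. Fix $\eps>0$. Since $\Phi_n\to\Phi$, the series $(1-S/\zeta)^{-1}=\sum_k\zeta^{-k}S^k$ has norm at most $C_\eps$ for large $n$ and $|\zeta|\ge\gamma_b+\eps$. Uniformly in the same region,
\[
N_{n,\zeta}:=\sum_{k\ge0}|\zeta|^{-2k-2}\Phi_n^k(I)\ \longrightarrow\ N_\zeta .
\]
Let $\mathfrak h$, $\mathfrak l$, $\mathfrak r$, $\mathfrak k$ be obtained from $H(\zeta)$, $L_0$, $R$, $K_0$ by replacing $(U,U^T,\hG)$ with $(u,u^*,g)$.

\begin{lemma}\label{lem:free}
For large $n$ and $|\zeta|\ge\gamma_b+\eps$, the operator $\mathfrak h$ is invertible and $\|\mathfrak h^{-1}\|=\tO(1)$.
\begin{enumerate}
\item[(i)] For $v\in\C^{np}$, the vector $\chi=u^*g\,\mathfrak rv$ satisfies $\mathfrak rv=\zeta^{-1}(v+A\chi)$ and $\|\chi\|^2=\av{gv,N_{n,\zeta}\,gv}$.
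\item[(ii)] If $\zeta\notin\R$ and $v\in\C^{mp}$ is a unit vector, then $\|\mathfrak k^{-1}v\|^2=|\zeta|^2\av{v,N_{n,\zeta}v}$ and $\|(\mathfrak k^{-1})^*\mathfrak k^{-1}v\|\le C_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $B^*B=1$, we have $\mathfrak l=(B^*A^*+AA^*+AB)g$. Therefore
\[
1-\mathfrak l/\zeta=(1-B^*A^*g/\zeta)\,(1-AA^*g/\zeta)\,(1-ABg/\zeta),
\]
because every cross term on the right contains $A^*gA=0$. Inverting each factor gives
\begin{equation}\label{eq:res}
\zeta\,\mathfrak r=\big(1+A(\zeta-S)^{-1}Bg\big)\big(1+AA^*g/\zeta\big)\big(1+B^*(\zeta-S^*)^{-1}A^*g\big).
\end{equation}
As $\|g\|=\tO(1)$, the block formula \eqref{eq:H} gives $\|\mathfrak h^{-1}\|=\tO(1)$.

(i) We have $A^*gv=0$. So \eqref{eq:res} gives $\zeta\mathfrak rv=v+A\chi'$ with $\chi'=(\zeta-S)^{-1}Bgv$. Applying $u^*g=(A^*+B)g$ yields $\zeta\chi=Bgv+S\chi'=\zeta\chi'$. The terms of $\chi=\sum_k\zeta^{-k-1}S^kBgv$ lie in distinct levels of the Fock space and are thus orthogonal. The formula for $\|\chi\|^2$ follows from \eqref{eq:rel}.

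(ii) Let $\Delta=g(g+\zeta)^{-1}$, so that $(1-\Delta)g/\zeta=\Delta$ and $\mathfrak k=1-(A^*+B)\Delta(A+B^*)$. Expanding the product and using $B^*B=1$ and $A^*gA=0$ shows that
\[
\mathfrak k=(1-S^*/\zeta)(1-B\Delta B^*)(1-S/\zeta).
\]
Consequently
\[
\mathfrak k^{-1}=(1-S/\zeta)^{-1}(1+BgB^*/\zeta)(1-S^*/\zeta)^{-1}.
\]
Since $B^*v=0$, we get $\xi:=\mathfrak k^{-1}v=\sum_k\zeta^{-k}S^kv$. This sum is orthogonal, which gives the first claim.

The vector $S^{*j}S^kv$ equals $\Phi_n^j(I)S^{k-j}v$ if $j\le k$, and vanishes otherwise. So $(1-S^*/\bar\zeta)^{-1}\xi=N'\xi$, where $N'=|\zeta|^2N_{n,\zeta}$ has norm at most $C_\eps$. From $\xi=v+S\xi/\zeta$ we get $gB^*N'\xi=gN'gA\xi/\zeta$, and
\[
\|gN'gA\|^2=\Big\|\frac1m\sum_i(g_iN'g_i)^2\Big\|\le C_\eps
\]
by Lemma~\ref{lem:labels}. The last factor $(1-S/\bar\zeta)^{-1}$ of $(\mathfrak k^{-1})^*$ is bounded, and the second claim follows.
\end{proof}

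\subsection{Comparison with the free model}

We use the following result. Let $\mathbf H=A_0+\sum_j\xi_jA_j$, with Hermitian $k\times k$ coefficients and independent standard Gaussians $\xi_j$. Let $\mathbf H_{\rm free}$ be obtained by replacing the $\xi_j$ with free standard semicirculars, with trace $\tau$. Put
\[
\mathsf s^2=\Big\|\sum_{j\ge1}A_j^2\Big\|,\qquad \mathsf v^2=\sup_{\nf\Gamma\le1}\sum_{j\ge1}|\Tr(A_j\Gamma)|^2 .
\]

\begin{theorem}[{\cite[Theorems 2.1 and 2.8]{bbvh}}]\label{thm:bbvh}
There is a universal constant $C$ such that, for $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\spec(\mathbf H)\subset\spec(\mathbf H_{\rm free})+C\big(\sqrt{\mathsf{vs}}\,(\log k)^{3/4}+\mathsf vt\big)[-1,1].
\]
Moreover $\|\E(i\eta-\mathbf H)^{-1}-(\mathrm{id}\otimes\tau)(i\eta-\mathbf H_{\rm free})^{-1}\|\le\mathsf v^2\mathsf s^2\eta^{-5}$ for all $\eta>0$.
\end{theorem}

Call a square matrix of size $O(n)$ a \emph{pencil} if it is the sum of a deterministic matrix and of boundedly many terms $\Gamma U\Gamma'$ or $\Gamma U^T\Gamma'$, with $\Gamma,\Gamma'$ deterministic of norm $\tO(1)$. Its free model is obtained by replacing $U$ with $\sqrt{m/d}\,u$.

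\begin{lemma}\label{lem:compare}
Let $H$ be a pencil. Let $\mathfrak h$ be an operator with $\|\mathfrak h-H_{\rm free}\|=\tO(n^{-1/4})$ and $\|\mathfrak h^{-1}\|=\tO(1)$. Then $\|H^{-1}\|\le2\|\mathfrak h^{-1}\|$ w.o.p.

Let also $P_1,P_2$ be orthogonal projections and $v,v'$ unit vectors, all deterministic, and let $f(\Xi)$ be one of $\Xi$, $\Xi^*\Xi$, $(\Xi^*\Xi)^2$. Then w.o.p.
\[
\av{v',f(P_1H^{-1}P_2)v}=\av{v',f(P_1\mathfrak h^{-1}P_2)v}+O(1/\log n).
\]
The estimates depend only on the constants in the hypotheses.
\end{lemma}

\begin{proof}
Let $\mathbf H=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$, and define $\mathbf h$ from $\mathfrak h$ in the same way. The parameter $\mathsf v$ is the norm of the linear map $(\xi_j)\mapsto\sum_j\xi_jA_j$ from the Euclidean to the Frobenius norm, so $\mathsf v=\tO(n^{-1/2})$. Also $\mathsf s^2\le\E\|\mathbf H-\E\mathbf H\|^2=\tO(1)$. The first claim follows from Theorem~\ref{thm:bbvh} with $t=\log n$.

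Let $\eta=jn^{-1/100}$ with $j\in\{1,2,3,4\}$. A matrix element of $(\mathbf H-i\eta)^{-1}$ between unit vectors is a $\mathsf v\eta^{-2}$-Lipschitz function of the Gaussians. By Gaussian concentration and Theorem~\ref{thm:bbvh}, w.o.p.\ it differs from that of $(\mathbf h-i\eta)^{-1}$ by
\[
\tO(n^{-1}\eta^{-5}+n^{-1/4}\eta^{-2})\le n^{-1/5}.
\]
Now $(\mathbf H-i\eta)^{-1}=\sum_{k=0}^3(i\eta)^k\mathbf H^{-k-1}+\tO(\eta^4)$, and the same holds for $\mathbf h$. Solving the Vandermonde system in the four values of $\eta$, we see that the matrix elements of $\mathbf H^{-k}$ and $\mathbf h^{-k}$ differ by $\tO(n^{-1/100})$ for $1\le k\le4$. The matrices $f(H^{-1})$ are blocks of $\mathbf H^{-1}$, $\mathbf H^{-2}$, $\mathbf H^{-4}$, so the case $P_1=P_2=I$ is proved.

In general, let $P_j'=P_j+(\log n)^{-C'}(I-P_j)$ and apply this case to the pencil $(P_2')^{-1}H(P_1')^{-1}$. Its inverse is $P_1H^{-1}P_2+O(\|H^{-1}\|(\log n)^{-C'})$, and similarly for $\mathfrak h$. It remains to take $C'$ large.
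\end{proof}

\begin{proposition}\label{prop:outside}
Almost surely, for every $\eps>0$ and all large $d$, the resolvent $R(\zeta)$ exists for $|\zeta|\ge\gamma_b+\eps$. Uniformly in such $\zeta$ and in $Y\in\C^{p\times p}$ with $\nf Y=1$, and with $M=Y^T$,
\begin{align}
Z^T\hG R(\zeta)ZY&=\Phi(Y)/\zeta+o(1),\label{eq:a}\\
\|U^T\hG R(\zeta)ZY\|^2&=\alpha\,\E\Tr[N_\zeta\,GM(G+I)M^*G]+o(1),\label{eq:b}\\
\|R(\zeta)ZY\|^2&\le C(1+1/\eps)+o(1),\label{eq:c}
\end{align}
where $C$ does not depend on $\eps$. Uniformly in such $\zeta$ that are non-real and bounded,
\begin{equation}\label{eq:d}
\frac1{mp}\Tr(K_0K_0^*)^{-1}\to\frac{|\zeta|^2}p\Tr N_\zeta,\qquad\frac1{mp}\Tr(K_0K_0^*)^{-2}\le C_\eps .
\end{equation}
\end{proposition}

\begin{proof}
If $|\zeta|\ge\log^3n$, then $\|R\|\le2/|\zeta|$ and \eqref{eq:a}--\eqref{eq:c} are immediate. In the remaining region, apply Lemma~\ref{lem:compare} to $H(\zeta)$ at the points of a $1/n$-net, with $P_1,P_2$ selecting the blocks in \eqref{eq:H}. Its hypotheses hold by Lemmas~\ref{lem:labels} and~\ref{lem:free}. Since $H(\zeta)$ is $1$-Lipschitz in $\zeta$ and the inverses have norm $\tO(1)$, the conclusions extend from the net to the whole region.

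The vectors $ZY$ and $\hG ZY$ have bounded norms and range over spaces of bounded dimension. So, up to $o(1)$, we can compute the left sides of \eqref{eq:a}--\eqref{eq:c} from Lemma~\ref{lem:free}(i) with $v=ZY$, whose blocks are $M\kappa_i/\sqrt d$. The range of $A$ is orthogonal to the vacuum, so \eqref{eq:a} follows from \eqref{eq:ZGZ}. Next,
\[
\|\chi\|^2=\frac1d\sum_i\Tr[N_{n,\zeta}\,g_iM\kappa_i\kappa_i^TM^*g_i],
\]
which gives \eqref{eq:b}. It also gives \eqref{eq:c}, because $\|N_\zeta\|\le\sqrt p/(|\zeta|^2-\gamma_b^2)$. Finally, \eqref{eq:d} follows from Lemma~\ref{lem:free}(ii) by averaging over the $mp$ basis vectors.
\end{proof}

To treat eigenvalues near the two real points of the circle we need one more bound.

\begin{lemma}\label{lem:tall}
Let $\gamma=\pm\gamma_b$. W.o.p., $\|\omega\|\le C(\|(\gamma+\hG)\omega\|+\|U^T\omega\|)$ for all $\omega\in\C^{np}$.
\end{lemma}

\begin{proof}
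Put $t=1/(1+\alpha)$, $\Theta=t-(1-t)g/\gamma$ and $S_1=B\Theta A$. Because $\sum_ig_i=0$,
\[
S_1^*NS_1=t^2\frac nmN+\frac{(1-t)^2}{\gamma_b^2}\Phi_n(N).
\]
The norm of this map of $N$ is at most $t^2\alpha+(1-t)^2+o(1)=\alpha/(1+\alpha)+o(1)$. So $\|S_1^k\|$ decays geometrically, and $(1+S_1^*)^{-1}$ is bounded uniformly in $n$. Also $\|A^*\Theta\|^2=\|A^*\Theta^2A\|\le C$. Hence
\[
(1+B^*A^*\Theta)^{-1}=1-B^*(1+S_1^*)^{-1}A^*\Theta
\]
is uniformly bounded. From $B^*u^*=1+B^*A^*$ and $1-\Theta=(1-t)(\gamma+g)/\gamma$ we get
\[
1+B^*A^*\Theta=B^*u^*-\frac{1-t}\gamma B^*A^*(\gamma+g).
\]
Thus the operator $\mathfrak y:\omega\mapsto((\gamma+g)\omega,u^*\omega)$ is bounded below by a constant. By the Schur complement formula, $\left(\begin{smallmatrix}0&\mathfrak y^*\\\mathfrak y&1\end{smallmatrix}\right)$ has a uniformly bounded inverse. By Lemma~\ref{lem:compare}, so does the corresponding pencil, w.o.p. Apply this pencil to $(\omega,0)$.
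\end{proof}

\section{Proofs of Theorems \ref{thm:out} and \ref{thm:vec} -- Outliers and Overlaps}\label{app:out}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
Take $0<\eps<r-\gamma_b$. For $|\zeta|\ge\gamma_b+\eps$,
\[
\det(\zeta-L)=\det(\zeta-L_0)\,\det\big(I-Z^T\hG R(\zeta)Z\big).
\]
By Proposition~\ref{prop:outside}, the first factor does not vanish and the second converges uniformly to $\prod_k(1-\alpha\nu_k/\zeta)$. This limit is bounded away from zero outside any neighbourhood of its zeros. Rouch\'e's theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vec}]
Write $w=\hat W(\omega)=(Y,w_U)$, with $Y=Z^T\hG\omega$ and $w_U=U^T\hG\omega$. The eigenvalue equation has the two forms
\begin{equation}\label{eq:eig}
(\lambda-L_0)\omega=ZY,\qquad(\lambda+\hG)\omega=Xw .
\end{equation}
If $w\ne0$, then $M(\omega)=Y^T\Sigma^{1/2}/\|w\|=Y^T/\|w\|+o(1)$. Note that $\Phi$ commutes with transposition.

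\emph{The case $|\gamma|>\gamma_b$.} Here $\omega=R(\lambda)ZY$, so $Y\ne0$. By \eqref{eq:a}, $Y=\Phi(Y)/\lambda+o(\nf Y)$. This proves (i) and shows that $\gamma$ is an eigenvalue of $\Phi$, hence real. By \eqref{eq:b} and \eqref{eq:trQ},
\[
\|w\|^2=\nf Y^2+\|w_U\|^2=\Tr Q_\gamma(Y^T)+o(\nf Y^2).
\]
Dividing by $\|w\|^2$ proves (ii).

\emph{The case $|\gamma|=\gamma_b$.} We first show that
\begin{equation}\label{eq:omw}
\|\omega\|+\|\hG\omega\|\le C\|w\|,
\end{equation}
which also gives $w\neq0$. Since $\hG\omega=Xw-\lambda\omega$, it suffices to bound $\|\omega\|$. If $\gamma\notin\R$, use $\omega=(\lambda+\hG)^{-1}Xw$. If $\gamma=\pm\gamma_b$, then \eqref{eq:eig} gives
\[
\|(\gamma+\hG)\omega\|\le C\|w\|+o(\|\omega\|),\qquad\lambda U^T\omega=U^TXw-w_U,
\]
and we apply Lemma~\ref{lem:tall}.

Now let $\zeta=(1+\eps)\gamma$ with $\eps\in(0,1)$, and let $R=R(\zeta)$. By \eqref{eq:eig}, $\omega=RZY+(\zeta-\lambda)R\omega$. The matrix $\hG L_0$ is symmetric, so $\hG R=R^T\hG$. Applying $Z^T\hG$ therefore gives
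\[
Y-Z^T\hG RZY=(\zeta-\lambda)(RZ)^T\hG\omega .
\]
By \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:omw},
\[
\limsup\frac{\nf{Y-\Phi(Y)/\zeta}}{\|w\|}\le C\eps\cdot\eps^{-1/2},
\]
with $C$ independent of $\eps$. Letting $\eps\to0$ proves (i).
\end{proof}

\section{Proof of Proposition \ref{prop:small} -- Small Singular Values}\label{app:small}

Constants in this appendix depend only on $\cK$, $\alpha$ and the channel, and $\zeta\in\cK$. Let $\cA\subset\C^{p\times p}$ be the unital complex algebra generated by the support of the law of $G$. It is closed under adjoints and contains every $D_i$. Thus $K=K(\zeta)$ is a $d\times d$ matrix with entries in $\cA$. It acts on columns $w\in\cA^d$, which we equip with the Frobenius norm. Write $w=(w_Z,w_U)\in\cA^p\times\cA^m$, and let $\Tr w_U\in\C^m$ be the vector of traces of the entries of $w_U$.

The difficulty is that the randomness enters only through $U\otimes I_p$. Derivatives of $\det K$ then control the traces of the blocks of $K^{-1}$, and not the blocks themselves. The next lemma shows that the traces are enough.

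\subsection{Approximate null vectors are controlled by their traces}

\begin{lemma}\label{lem:obs}
For each $\zeta\in\cK$ and large $n$, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:obs}
\|w\|\le C\big(\|Kw\|+\|\Tr w_U\|\big)\qquad\text{for all }w\in\cA^d .
\end{equation}
Likewise $\|w\|\le C(\|K_0w\|+\|\Tr w\|)$ for all $w\in\cA^m$.
\end{lemma}

\begin{proof}
We only use that $Z$ is deterministic and bounded, so the second claim is the case $Z=0$ of the first. We work on the event $\|U\|\le C$. View $\cA$ as a real Euclidean space of dimension $q$, on which $D_i$ acts by left multiplication. Elements of $\cA^m$ and $\cA^n$ are then real $m\times q$ and $n\times q$ matrices. For a real subspace $E\subset\cA$, let $\Pi_E$ be the orthogonal projection onto $E$, and let $\Pi_E^\perp=I-\Pi_E$.

\emph{Step 1: traceless subspaces are not invariant.} We claim that there is $c_0>0$ such that, for large $n$ and all $\zeta\in\cK$,
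\begin{equation}\label{eq:noninv}
E\ne0,\quad\|\Tr|_E\|\le c_0\quad\Longrightarrow\quad\#\{i:\|\Pi_E^\perp D_i\Pi_E\|\ge c_0\}\ge c_0n .
\end{equation}
Suppose that $E\neq0$ is invariant under $D=G(G+\zeta)^{-1}$ for every $G$ in the support. The matrix $G=\zeta D(I-D)^{-1}$ is a complex polynomial in $D$, so the complex span of $E$ is a left ideal of $\cA$. It contains $b^*b$ for some $b\ne0$. Hence the trace does not vanish on $E$.

It follows that the continuous function
\[
(E,\zeta)\mapsto\|\Tr|_E\|+\E\|\Pi_E^\perp D\,\Pi_E\|
\]
is positive, and by compactness it is bounded below. The same holds for large $n$ with the empirical average in place of $\E$, by Lemma~\ref{lem:labels} and equicontinuity. Since the $D_i$ are bounded, \eqref{eq:noninv} follows.

\emph{Step 2: the first $p$ coordinates.} With $\xi=\hD(Zw_Z+Uw_U)\in\cA^n$ we have
\[
Kw=(w_Z-Z^T\xi,\ w_U-U^T\xi).
\]
As $w_Z$ varies, the columns of the real matrix $\hD Zw_Z$ stay in a deterministic subspace of $\R^n$ of dimension at most $pq^2$. With probability $1-e^{-cn}$, the map $U^T$ is bounded below by $1/2$ on this subspace. The second component of $Kw$ then gives $\|\hD Zw_Z\|\le C(\|Kw\|+\|w_U\|)$. Using also the first component, we get $\|w\|\le C_1(\|Kw\|+\|w_U\|)$.

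\emph{Step 3: separation of scales.} Choose constants $q^{-1/2}>\delta_0>\delta_1>\dots>\delta_{2q+1}>0$, each small enough in terms of the previous one. The constants $C$ below do not depend on these choices. Suppose that \eqref{eq:obs} fails with the constant $2C_1/\delta_{2q+1}$. By Step 2, there is $w$ with
\[
\|w_U\|=1,\qquad\|w_Z\|\le2C_1,\qquad\|Kw\|+\|\Tr w_U\|\le\delta_{2q+1}.
\]
Write $W$ for $w_U$ seen as a real matrix. The matrices $W$ and $\xi$ have $2q$ singular values in total. So one of the intervals $(\eps,\delta]=(\delta_{j+1},\delta_j]$ contains none of them. Let $E$ and $F$ be spanned by the right singular vectors of $W$ and $\xi$, respectively, with singular value above $\delta$. Let $k=\dim E\ge1$ and $l=\dim F$.

We have $\|Wx\|\ge\delta\|\Pi_Ex\|$ for all $x$. Together with $\|\Tr w_U\|\le\eps$, this gives $\|\Tr|_E\|\le C\eps/\delta\le c_0$. From $\nf{W-U^T\xi}\le\eps$ we get $\|W\Pi_F^\perp\|\le C\eps$, and hence $\|\Pi_E\Pi_F^\perp\|\le C\eps/\delta<1$. Therefore $l\ge k$. If $l=k$, then $\|\Pi_F\Pi_E^\perp\|=\|\Pi_E\Pi_F^\perp\|$, and so $\nf{\xi\Pi_E^\perp}\le C\eps/\delta$.

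\emph{Step 4: union bound.} Fix $j$ and $k$. Consider the triples $(E',W',w_Z')$ such that
\begin{itemize}
\item $\dim E'=k$ and $\|\Tr|_{E'}\|\le c_0$;
\item the rows of $W'$ lie in $E'$, $\nf{W'}\le1$, and the $k$-th singular value satisfies $s_k(W')\ge\delta$;
\item $\|w_Z'\|\le2C_1$.
\end{itemize}
This set contains a deterministic $\eps$-net of cardinality at most $(C/\eps)^{mk+C}$, subspaces being compared through their projections. It also contains $(E,W\Pi_E,w_Z)$. For the nearest point of the net, $\xi'=\hD(Zw_Z'+UW')$ is within $C\eps$ of $\xi$. By Step 3, we have $\nf{U^T\xi'-W'}\le C\eps$ and one of the following:
\[
\text{(a)}\quad s_{k+1}(\xi')\ge\delta/2;\qquad\qquad\text{(b)}\quad s_k(\xi')\ge\delta/2\ \text{ and }\ \nf{\xi'\Pi_{E'}^\perp}\le C\eps/\delta .
\]

We bound the probability of these events for a fixed point of the net, using the inequality $\mathbb P(\chi^2_N\le Nt^2)\le(\sqrt e\,t)^N$. Let $P$ project $\R^m$ onto the orthogonal complement of the columns of $W'$. It has rank $m-k$, and $UP$ is independent of $UW'$, hence of $\xi'$. Given $\xi'$, the variable $d\,\nf{PU^T\xi'}^2$ is a sum of independent $\chi^2_{m-k}$ variables with weights $s_1(\xi')^2,\dots,s_q(\xi')^2$. Since $PW'=0$, for any $l'\ge1$ with $s_{l'}(\xi')\ge\delta/2$ we get
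\[
\mathbb P\big(\nf{U^T\xi'-W'}\le C\eps\ \big|\ \xi'\big)\le(C\eps/\delta)^{(m-k)l'} .
\]
The rows of $UW'$ are independent Gaussian vectors in $E'$, with covariance at least $(\delta^2/d)\Pi_{E'}$. By \eqref{eq:noninv}, at least $c_0n$ rows of $\xi'$ have a component in $E'^\perp$ of variance at least $c_0^2\delta^2/d$. Shifting a Gaussian vector away from the origin only lowers the probability of a centered ball, so
\[
\mathbb P\big(\nf{\xi'\Pi_{E'}^\perp}\le C\eps/\delta\big)\le(C\eps/\delta^2)^{c_0n}.
\]
Summing over the net, the two cases have probabilities at most
\begin{align*}
\text{(a)}\quad&(C/\eps)^{mk+C}(C\eps/\delta)^{(m-k)(k+1)}\le C(\delta)^n\,\eps^{m/2},\\
\text{(b)}\quad&(C/\eps)^{mk+C}(C\eps/\delta)^{(m-k)k}(C\eps/\delta^2)^{c_0n}\le C(\delta)^n\,\eps^{c_0n/2}.
\end{align*}
Both are below $e^{-n}$ when $\eps$ is small enough in terms of $\delta$. There are boundedly many pairs $(j,k)$, so the lemma is proved.
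\end{proof}

\subsection{The smallest singular value}

We use the fact that a polynomial of Gaussian variables is rarely much smaller than its derivatives, an idea that appears in \cite{kane}.

\begin{lemma}\label{lem:lsv}
For every $\zeta\in\cK$ outside a countable set, $\|K^{-1}\|\le n^{10}$ with probability $1-O(n^{-2})$.
\end{lemma}

\begin{proof}
At $U=0$, $\det K$ is a rational function of $\zeta$ that tends to $1$ at infinity. We exclude its zeros, for all $d$. Then $\det K$ is a non-zero polynomial in $U$.

As a function of one entry $U_{ia}$, it has at most $2dp$ complex roots, which depend only on the other entries. Each root is within $n^{-6}$ of $U_{ia}$ with probability at most $\sqrt d\,n^{-6}$. So, with probability $1-O(n^{-5/2})$,
\[
\Big|\frac{\partial\det K/\partial U_{ia}}{\det K}\Big|\le2dp\,n^6\qquad\text{for all }i,a .
\]

Let $\rho_{ab}$ be the trace of the block $(K^{-1})_{ab}\in\cA$. Since $K^T=K$, we have $\rho_{ab}=\rho_{ba}$. For $p<a\le d$ and $1\le b\le d$, replace $X$ by $X(I+te_{ba})$. This changes only a column of $U$, and it turns $I-K$ into $(I+te_{ab})(I-K)(I+te_{ba})$. The logarithmic derivative of $\det K$ at $t=0$ is therefore
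\[
-\Tr\big[(K^{-1}-I)\big((e_{ab}+e_{ba})\otimes I_p\big)\big]=-2(\rho_{ab}-p\,\delta_{ab}).
\]
By the chain rule and $\|X\|\le C$, we obtain $|\rho_{ab}|\le n^8$ for all $a>p$ and all $b$. Apply \eqref{eq:obs} to each of the $d$ block columns $w$ of $K^{-1}$, for which $\|Kw\|=\sqrt p$. This gives $\nf{K^{-1}}\le Cn^9$.
\end{proof}

\subsection{Moderately small singular values}

The next proof bounds a product of left and right regularized resolvents by integration by parts. It is inspired by regularity arguments in free probability \cite{cs,bm}. Lemma~\ref{lem:obs} is what prevents the two factors from having orthogonal ranges in $\C^p$.

\begin{lemma}\label{lem:wegner}
There are $\theta\in(0,1/2]$ and $C$ such that, for each $\zeta\in\cK$, w.o.p.
\[
\int\max(s,n^{-1/2})^{-\theta}d\sigma_{n,\zeta}(s)\le C.
\]
\end{lemma}

\begin{proof}
For a square matrix $\Gamma$ made of $p\times p$ blocks, let $\av\Gamma=d^{-1}\sum_a\Gamma_{aa}\in\C^{p\times p}$. For $n^{-1/2}\le\eta\le1$ put
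\[
V=\eta(K_0^*K_0+\eta^2)^{-1},\qquad V'=\eta(K_0K_0^*+\eta^2)^{-1},\qquad J=K_0^*(K_0K_0^*+\eta^2)^{-1}.
\]
These matrices have entries in $\cA$ and norm at most $1/\eta$. Let $\Psi=\hD^*UV'U^T\hD\succeq0$. With $s_j$ the singular values of $K_0$, set
\[
\varphi=\Tr\av V=\frac1d\sum_j\frac\eta{s_j^2+\eta^2},\qquad\beta=\frac1d\sum_j\frac{s_j}{s_j^2+\eta^2}.
\]
Thus $d\beta$ is the trace norm of $J$.

\emph{Step 1: a lower bound.} We show that, when Lemma~\ref{lem:obs} holds and $\|U\|\le C$,
\begin{equation}\label{eq:lower}
\varphi^2\le C\big(1+\Tr(\av V\av\Psi)\big).
\end{equation}
Let $b\in\cA$. Apply Lemma~\ref{lem:obs} to the block columns of $V^{1/2}b$ and sum the squares. We have $\|K_0V^{1/2}\|^2\le\eta$, and $|\Tr((V^{1/2})_{aa'}b)|^2\le p\,\nf{b\,(V^{1/2})_{aa'}}^2$ by cyclicity of the trace. This gives
\[
\nf{V^{1/2}b}^2\le C\big(d\eta\nf b^2+\nf{bV^{1/2}}^2\big).
\]
With $\Lambda=\av V+\eta I$, it follows that $\Tr(\Lambda bb^*)\le C\Tr(\Lambda b^*b)$.

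Put $\Lambda'=\av{V'}+\eta I$. Take $b=o\,\Lambda'^{1/2}$ and average over $o$ in the unitary group of $\cA$. We get $\Tr(\Lambda\Lambda'^\natural)\le C\Tr(\Lambda\Lambda')$, where $\natural$ is the orthogonal projection of $\cA$ onto its center. A central element $b$ commutes with $K_0$ and $K_0^*$. Since
\[
\eta V=I-K_0^*(K_0K_0^*+\eta^2)^{-1}K_0,\qquad\eta V'=I-K_0K_0^*(K_0K_0^*+\eta^2)^{-1},
\]
we have $\Tr(bV)=\Tr(bV')$ for such $b$. So $\Lambda'^\natural=\Lambda^\natural$, and
\[
\varphi^2/p\le\nf{\Lambda^\natural}^2=\Tr(\Lambda\Lambda'^\natural)\le C\big(1+\Tr(\av V\av{V'})\big).
\]
Finally, $I=U^T\hD U+K_0$ gives $V'\preceq2U^T\Psi U+2K_0^*V'K_0\preceq2U^T\Psi U+2\eta I$. Moreover $\av{U^T\Psi U}\preceq\|U\|^2\av\Psi$. As $\eta\varphi\le p$, this proves \eqref{eq:lower}.

\emph{Step 2: integration by parts.} Write $\partial_{ia}=\partial/\partial U_{ia}$. Then
\[
\frac1d\,\E\Tr(UJU^T\hD)=\frac1{d^2}\sum_{i,a}\E\Tr\big[e_{ia}\,\partial_{ia}(JU^T\hD)\big],
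\]
where
\[
\partial_{ia}J=-J(\partial_{ia}K_0)J+V(\partial_{ia}K_0)^*V',\qquad\partial_{ia}K_0=-e_{ai}\hD U-U^T\hD e_{ia}.
\]
For block matrices of suitable sizes,
\[
\frac1{d^2}\sum_{i,a}\Tr[e_{ia}\Gamma e_{ai}\Gamma']=\Tr(\av\Gamma\av{\Gamma'}),\qquad
\Big|\sum_{i,a}\Tr[e_{ia}\Gamma e_{ia}\Gamma']\Big|\le\nf\Gamma\nf{\Gamma'} .
\]
Hence
\[
\frac1d\,\E\Tr(UJU^T\hD)=\E\Tr\big(\av J\av{\hD}+\av J\av{\hD UJU^T\hD}-\av V\av\Psi\big)+O\Big(\frac1{d\eta^2}\Big).
\]
All terms that contain $J$ are bounded by $C(1+\|U\|^2)(\beta+\beta^2)$. We combine this with \eqref{eq:lower}. The quantity $\Tr(\av V\av\Psi)$ is non-negative, $\varphi$ and $\beta$ are $O(\sqrt n)$, and the exceptional events are exponentially unlikely. We conclude that $\E\varphi^2\le C(1+\E\beta^2)$.

Resampling one row of $U$ changes $K_0$ by a matrix of rank at most $2p$. By interlacing, $\sum_jf(s_j)$ then changes by at most $2p$ times the total variation of $f$. The Efron--Stein inequality gives $\operatorname{Var}\beta\le Cn/(d\eta)^2\le C$. Therefore $\E\varphi\le C(1+\E\beta)$. If $\bar\sigma$ is the expected singular value distribution of $K_0$, this reads
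\begin{equation}\label{eq:selfimp}
\int\frac\eta{s^2+\eta^2}\,d\bar\sigma(s)\le C_2+C_2\int\frac s{s^2+\eta^2}\,d\bar\sigma(s),\qquad n^{-1/2}\le\eta\le1 .
\end{equation}

\emph{Step 3: integration in $\eta$.} Let $\hat s=\max(s,n^{-1/2})$ and $\theta\in(0,1/2]$. Then
\[
\int_{n^{-1/2}}^1\frac{\eta^{1-\theta}}{s^2+\eta^2}\,d\eta\ge\frac{\hat s^{-\theta}-1}{2\theta},\qquad
\int_{n^{-1/2}}^1\frac{s\,\eta^{-\theta}}{s^2+\eta^2}\,d\eta\le3\hat s^{-\theta}.
\]
For the first bound, restrict the integral to $\eta\ge\hat s$. For the second, use $\eta^{-\theta}\le\hat s^{-\theta}$ if $s\le n^{-1/2}$, and substitute $\eta=sx$ otherwise. Integrating \eqref{eq:selfimp} against $\eta^{-\theta}d\eta$ gives
\[
\Big(\frac1{2\theta}-3C_2\Big)\int\hat s^{-\theta}d\bar\sigma\le2C_2+\frac1{2\theta}.
\]
For $\theta$ small enough, this bounds $\int\hat s^{-\theta}d\bar\sigma$ by a constant.

The function $s\mapsto\hat s^{-\theta}$ has total variation at most $n^{1/4}$. So its average over the singular values changes by $O(n^{-3/4})$ when a row of $U$ is resampled. By McDiarmid's inequality, this average is bounded w.o.p. The same holds for $K$, which differs from $I\oplus K_0$ by a matrix of rank at most $2p^2$.
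\end{proof}

Proposition~\ref{prop:small} follows from Lemmas~\ref{lem:lsv} and~\ref{lem:wegner}, by Borel--Cantelli and Fubini's theorem.

\section{Proof of Theorem \ref{thm:bulk} -- The Bulk}\label{app:bulk}

\subsection{Convergence of the spectral distribution}

We use asymptotic freeness in the following form \cite[Theorem 5.4.5]{agz}. Take a normalized GOE matrix and finitely many deterministic real diagonal matrices, with bounded norms and converging joint moments. Then the normalized trace of any polynomial in these matrices converges almost surely, to a limit that depends only on the limiting moments.

View $U$ as a multiple of an off-diagonal block of a GOE matrix of size $n+m$. Each of the $p^2$ blocks of size $m\times m$ of $K_0(\zeta)$ is a polynomial in this GOE matrix, in the two block projections, and in the diagonal matrices formed by the real and imaginary parts of the entries of the $D_i$. By Lemma~\ref{lem:labels}, the moments of $K_0^*K_0$ converge almost surely.

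Perturbations of bounded rank do not affect the limit. So $\sigma_{n,\zeta}$ converges to a compactly supported law $\sigma_\zeta$, determined by $\zeta$, $\alpha$ and the law of $G$. The map $\zeta\mapsto K(\zeta)$ is locally bounded and locally Lipschitz on $\C\setminus\R$, uniformly in $n$. Hence the convergence holds almost surely for all non-real $\zeta$ at once, and $\sigma_\zeta$ is weakly continuous in $\zeta$.

Proposition~\ref{prop:small} and lower semicontinuity give
\begin{equation}\label{eq:negmom}
\int s^{-\theta}\,d\sigma_\zeta(s)\le C\qquad\text{for all }\zeta\in\cK .
\end{equation}
In particular $h(\zeta)=\int\log s\,d\sigma_\zeta(s)$ is continuous on $\C\setminus\R$. The proposition also gives, for almost every $\zeta$, large $d$ and $t\in(0,1)$,
\[
\int_{[0,t]}|\log s|\,d\sigma_{n,\zeta}\le Ct^{\theta/2}+10\log n\cdot\sigma_{n,\zeta}([0,n^{-1/2}])\le Ct^{\theta/2}+Cn^{-\theta/2}\log n .
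\]
Thus $\int\log s\,d\sigma_{n,\zeta}\to h(\zeta)$.

Let $\mu_n$ be the empirical spectral distribution of $L$. By \eqref{eq:det} and Lemma~\ref{lem:labels}, almost surely the potential $\int\log|\zeta-\lambda|\,d\mu_n(\lambda)$ converges to the right side of \eqref{eq:pot} for almost every $\zeta$. By Theorem~\ref{thm:out}, the $\mu_n$ are supported in a fixed disk. Their potentials are therefore bounded in $L^2_{\rm loc}$, and so they converge in $L^1_{\rm loc}$. Taking Laplacians shows that $\mu_n$ converges weakly to a probability measure $\mu$ satisfying \eqref{eq:pot}. For $r>\gamma_b$ and large $d$, at most $p^2$ eigenvalues have modulus above $r$. Hence $\supp\mu\subset\{|\zeta|\le\gamma_b\}$.

\subsection{The support contains the circle}

Let $\zeta\notin\R$ with $|\zeta|\ge\gamma_b+\eps$. The second bound in \eqref{eq:d} passes to the limit, and it makes $s^{-2}$ uniformly integrable. Therefore
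\begin{equation}\label{eq:blow}
\int s^{-4}\,d\sigma_\zeta\le C_\eps,\qquad
\int s^{-2}\,d\sigma_\zeta=\frac{|\zeta|^2}p\Tr N_\zeta\ge\frac{|\zeta|^2}{p\,(|\zeta|^2-\gamma_b^2)} .
\end{equation}
For the last inequality, expand $\Tr N_\zeta=\av{I,(|\zeta|^2-\Phi)^{-1}I}$ in eigenvectors of $\Phi$. All terms are non-negative, and a positive semi-definite top eigenvector of unit Frobenius norm has trace at least $1$.

Suppose that a non-real $\zeta_0$ with $|\zeta_0|=\gamma_b$ is not in $\supp\mu$. We show that the second integral in \eqref{eq:blow} then stays bounded as $\zeta$ approaches $\zeta_0$. Choose $r>0$ such that the closed disk $\cK$ of center $\zeta_0$ and radius $4r$ avoids $\R\cup\supp\mu$. Let $\theta$ be as in \eqref{eq:negmom}. By \eqref{eq:pot} and continuity, $h$ is harmonic in the interior of $\cK$. Define
\[
\psi(\zeta,\eta)=\int\log^+\frac\eta s\,d\sigma_\zeta(s)=\int\log\max(s,\eta)\,d\sigma_\zeta(s)-h(\zeta).
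\]

If $\log\eta(\zeta)$ is harmonic on an open subset of $\cK$, then $\psi(\zeta,\eta(\zeta))$ is continuous and subharmonic there. Indeed, in terms of exterior powers,
\[
\sum_{j=1}^{dp}\log\max\big(s_j(K(\zeta)),\eta(\zeta)\big)=\max_{0\le k\le dp}\Big\{\log\|{\textstyle\bigwedge^k}K(\zeta)\|+(dp-k)\log\eta(\zeta)\Big\},
\]
and the right side is subharmonic because $K(\zeta)$ is holomorphic. After division by $dp$, the sub-mean inequality passes to the limit by bounded convergence.

Put $\zeta_1=(1+r/\gamma_b)\zeta_0$ and $r_1=2^{-\theta/12}r$. The annulus $r_1\le|\zeta-\zeta_1|\le2r$ lies in the interior of $\cK$. For $\delta\in(0,1)$ let
\[
\eta(\zeta)=\delta\Big(\frac{r_1}{|\zeta-\zeta_1|}\Big)^{(4/\theta)\log_2(1/\delta)} .
\]
We bound $\psi(\zeta,\eta(\zeta))$ on the boundary of the annulus, using $\log^+x\le x^a/a$ for $a>0$.
\begin{itemize}
\item On the inner circle, $\eta=\delta$ and $|\zeta|\ge\gamma_b+r-r_1$. By \eqref{eq:blow}, $\psi\le C\delta^4$.
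\item On the outer circle, $\eta\le\delta^{4/\theta}$. By \eqref{eq:negmom}, $\psi\le C\delta^4$.
\end{itemize}
By the maximum principle, $\psi(\zeta,\eta(\zeta))\le C\delta^4$ on the whole annulus, with $C$ independent of $\delta$.

If $r_1\le|\zeta-\zeta_1|\le r$, then $\eta(\zeta)\ge\delta^{4/3}$. Since $\psi$ increases with $\eta$, for all these $\zeta$ and all $t\in(0,1)$ we obtain
\[
\sigma_\zeta([0,t/e])\le\psi(\zeta,t)\le Ct^3 .
\]
So $\int s^{-2}d\sigma_\zeta$ remains bounded as $\zeta\to\zeta_0$ along the segment from $\zeta_1$. This contradicts \eqref{eq:blow}. Hence every non-real point of the circle $|\zeta|=\gamma_b$ belongs to $\supp\mu$. The support is closed, so it contains the whole circle. \qed

\end{document}
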